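# Federated 𝒳-Armed Bandit with Client-Level Privacy: Minimax Regret for Every Coalition Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of the federated 𝒳-armed bandit when the entire data of each client must be differentially private against any $q$ other clients. Each client necessarily sees the arms it pulls, and we show that this alone limits how far any algorithm can zoom. With $M$ clients, $T$ rounds and unrestricted collusion, privacy is free until $T\approx M\varepsilon^2$. The regret exponent then changes from $\frac{d+1}{d+2}$, where $d$ is the near-optimality dimension, to $\frac{D+2}{D+3}$, where $D$ is the ambient dimension. This lasts until the regret per pull reaches $1/(M\varepsilon)$. Limiting collusion can postpone the change but cannot prevent it. The optimal algorithm, `Fed-HNE`, hides its search tree and pays in privacy only for the branches that a coalition sees.

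## 1 Introduction

In the federated 𝒳-armed bandit of Li, Song, Honorio and Lin (2022), $M$ clients with arbitrary local objectives maximize their average. A main reason for federating is to protect the clients. The `Fed-PNE` algorithm of that paper does so informally, by communicating rarely. Its variant `DP-Fed-PNE` protects a single reward. Both motivating applications call for more.

- **Dosage recommendation.** The dose-response curve of a hospital describes its patient population. Hiding one trial does not hide the curve.
- **Hyper-parameter optimization.** Every reward of a device is computed from the same local dataset. Changing one training example can change all of them.

Protecting a whole client meets an obstacle that encryption cannot remove. An efficient algorithm sends clients to the near-optimal regions of the global objective, and these regions reveal information about the other clients. We determine the resulting cost. Write $n=MT$.

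| Result | Protected data | Observers | Cumulative regret |
|---|---|---|---|
| `Fed-PNE` | no formal guarantee | n/a | $\widetilde O(n^{\frac{d+1}{d+2}}+M^{1+D/2})$ |
| `DP-Fed-PNE` | one reward | one client | $\widetilde O(\varepsilon^{-\frac2{d+2}}n^{\frac{d+1}{d+2}})$ for large $T$ |
| This work | a whole client | any $q$ clients | $\widetilde\Theta(M+n^{\frac{d+1}{d+2}}+T/\varepsilon+nw_q)$ |

The last row assumes a trusted server. With $\theta=\frac{D-d+1}{d+2}$, its new term is

$$
w_q=\min\Big\{\big(n(M\varepsilon)^{2\theta}\big)^{-\frac1{D+3}},\ \big(n(M^3\varepsilon^2/q)^{\theta}\big)^{-\frac1{D+3+2\theta}}\Big\}.\tag{1}
$$

Our contributions are the following.

- **The minimax rate.** The bounds match for every $q$. The case $q=1$ is the single-observer model of Li et al., and $q=M-1$ is joint differential privacy.
- **Private hierarchical search.** Revealing $\kappa$ surviving branches of a noisy elimination tree costs about $\sqrt\kappa$ times the privacy of one test, however many hidden branches survive (Lemma B.2).
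- **A limit on zooming.** For every $d>0$, privacy brings the ambient dimension back into the exponent. This holds even with unlimited communication and a server that sees every reward.

Appendix A discusses the closest earlier work and the ideas taken from it.

## 2 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$, $d$ and the constant $C$ of Assumption 2. A tilde also hides powers of $\log(n/\delta)$. Unmarked norms are sup norms.

### 2.1 Problem Formulation and Performance Measure

Let $\mathcal X=[0,1)^D$. Client $m$ has an arbitrary local objective $f_m:\mathcal X\to[0,1]$. The global objective $f=\frac1M\sum_mf_m$ attains its maximum $f^*$, and $\Delta(x)=f^*-f(x)$ is the *gap* of $x$. In round $t\le T$, client $m$ pulls $x_{m,t}$. The cumulative regret is

$$R(T)=\sum_{m,t}\Delta(x_{m,t}).$$

The *data* of client $m$ is an array $Y_m(x,l)\in[0,1]$, giving the reward of its $l$-th pull of $x$. For regret, the entries are independent with means $f_m(x)$. For privacy, they are arbitrary. To avoid measurability questions, pulled arms have rational coordinates.

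### 2.2 Hierarchical Partitioning

We use the dyadic partition. A cell of depth $h$ has side $2^{-h}$ and $k=2^D$ children.

### 2.3 Communication Model and Privacy

A trusted server communicates with each client over a private channel. Write $Z\approx_{\varepsilon,\delta}Z'$ if $\mathbb P(Z\in E)\le e^\varepsilon\mathbb P(Z'\in E)+\delta$ for all $E$, and also with $Z,Z'$ exchanged.

**Definition 1.** An algorithm is *$(\varepsilon,\delta,q)$-private* if the following holds for every client $i$, every set $Q\not\ni i$ of at most $q$ clients, and every two datasets that differ only in $Y_i$. The arms $(x_{m,t})_{m\in Q,t\le T}$ under the two datasets are $\approx_{\varepsilon,\delta}$.

Throughout, $1\le q<M$, $\ M^{-1/2}\le\varepsilon\le1$ and $0<\delta\le M^{-2}$.

### 2.4 Definitions and Assumptions

As in Li et al., only the global objective is restricted.

**Assumption 1 (Local smoothness).** For all $x,y$, we have $\Delta(y)\le\Delta(x)+\max\{\Delta(x),\|x-y\|\}$.

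**Assumption 2 (Near-optimality dimension).** For every $h\ge0$, at most $C2^{dh}$ cells of depth $h$ meet $\{\Delta\le2^{-h}\}$. Here $0\le d\le D$ and $C\ge1$.

An instance is *admissible* if it satisfies both. Define

$$
\Psi=\frac1T+n^{-\frac1{d+2}}+\frac1{M\varepsilon}+w_q,
\qquad
r(w)=\Big[(M\varepsilon)^2\max\{1,Mw^2/q\}\Big]^{-\frac1{d+2}} .
$$

We will see that $r(w)$ is the finest scale to which an algorithm aiming at accuracy $w$ can zoom. The function $r$ is nonincreasing, and $w_q$ is the unique solution of

$$nw^{D+3}=r(w)^{D-d+1}.\tag{2}$$

## 3 Algorithm and Analysis

### 3.1 The `Fed-HNE` Algorithm

Federated Hidden Node Elimination eliminates cells down to a depth $a$ without announcing the survivors. Below that depth it searches the survivors exhaustively.

Let $L=\lceil c_0\log(n/\delta)\rceil$ for a large constant $c_0$. Let $\lambda=L^7$ and $\bar r=\max\{r(\Psi),\Psi\}$. If $\lambda\Psi>1/2$, all clients play one fixed point. Otherwise set

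$$
b=\lfloor\log_2(1/(\lambda\Psi))\rfloor,\qquad a=\max\{0,\lfloor\log_2(1/(\lambda\bar r))\rfloor\},
$$
$$
S_h=3L4^h,\qquad p_h=\min\{1,S_h/M\},\qquad u_h=\lceil S_h/M\rceil,\qquad N_h=k^8C2^{dh}.
$$

To *measure* a cell of depth $h$ with a team $I$ of clients, each member pulls a designated point of the cell $u_h$ times and reports its average reward $y_m$. The server forms

$$\hat\mu=\frac1{Mp_h}\sum_{m\in I}y_m .$$

A designated point is fixed in advance for each epoch, step and cell. These points are all distinct, and differ from an initial point $\hat x_0$. All coins are independent and are kept secret by the server.

> **Algorithm 1: `Fed-HNE`.** Set $\tau_0=0$. For epochs $j=1,\dots,b$, put $a_j=\min\{a,j\}$ and restart with the root as the only survivor.
>
> **Step 1 (Hidden elimination).** For stages $h=1,\dots,a_j$, the *candidates* are the children of the survivors of depth $h-1$.
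> 1. Flag each candidate with probability $1/N_h$. Halt if at least $L$ are flagged.
> 2. Measure each candidate with its own team, which contains each client with probability $p_h$.
> 3. Keep or drop the candidate with probabilities proportional to $\exp(L2^h\hat\mu)$ and $\exp(L2^h\tau_{j-1}-23L)$. A kept candidate survives with probability $1-e^{-L}$.
>
> **Step 2 (Sweep).** Call the survivors of depth $a_j$ *regions*, and halt if there are none. Each client joins each region with probability $\tilde p_j=\max\{p_j,2^{-da_j}\}$. Measure every depth-$j$ cell of every region. Its team contains each client who joined that region with probability $p_j/\tilde p_j$. Select one of these cells with probability proportional to $\exp(L2^j\hat\mu)$.
>
> **Step 3 (Benchmark).** Let $\hat x_j$ be this step's designated point in the selected cell. Every client pulls it $u_j$ times. Let $\tau_j$ be the average reward plus Laplace noise of scale $2^{-j}/L$.
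>
> After the last epoch, or after halting, all clients play the latest $\hat x$.

The schedule is fixed. Stage $h$ lasts $u_h\lceil8LN_hp_h+L\rceil$ rounds, and the sweep lasts $u_j\lceil18LN_{a_j}k^{j-a_j}p_j+L\rceil$ rounds. A client with spare rounds plays $\hat x_{j-1}$ and discards the rewards. If some client's tasks do not fit, an event we call *overflow*, the algorithm halts. Everything is cut off at round $T$.

**Remark 3.1.** Neither the set of survivors nor its size is released. The flags provide a private check on the size. They are needed because privacy must also hold on data that violate the assumptions.

### 3.2 Theoretical Analysis

**Theorem 3.1.** *`Fed-HNE` is $(\varepsilon,\delta,q)$-private and uses $O(\log^2n)$ communication rounds. On every admissible instance,*

$$\mathbb E[R(T)]=O\big(n\Psi\log^7(n/\delta)\big).$$

**Remark 3.2.** The rate has the following interpretation. There are about $r^{-d}$ regions at scale $r$. Accuracy $w$ requires $\min\{M,w^{-2}\}$ different clients per region, so a coalition sees about $r^{-d}\min\{1,q/(Mw^2)\}$ regions. Privacy allows it to see $(M\varepsilon r)^2$ of them, which gives $r(w)$. The sweep makes $r^{-d}(r/w)^Dw^{-2}$ pulls of gap $r$. Balancing their regret against $nw$ gives (2).

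### 3.3 Regret Lower Bound

**Theorem 3.2.** *Let $C\ge2\cdot257^D$. Every $(\varepsilon,\delta,q)$-private algorithm has an admissible instance, with a $1$-Lipschitz global objective, on which*

$$\mathbb E[R(T)]=\Omega(n\Psi/\log n).$$

**Remark 3.3 (Three regimes).** For $q=M-1$, up to logarithms and the start-up cost $M$, the minimax regret is as follows.

| Total number of pulls | Minimax regret |
|---|---|
| $n\le(M\varepsilon)^2$ | $n^{\frac{d+1}{d+2}}$ |
| $(M\varepsilon)^2\le n\le(M\varepsilon)^{d+2+d\theta}$ | $n^{\frac{D+2}{D+3}}(M\varepsilon)^{-\frac{2\theta}{D+3}}$ |
| $n\ge(M\varepsilon)^{d+2+d\theta}$ | $T/\varepsilon$ |

The middle regime has polynomial width exactly when $d>0$.

**Remark 3.4 (Collusion).** For general $q$, we have $w_q\le n^{-1/(d+2)}$ exactly when

$$n\le\max\big\{(M\varepsilon)^2,\ (M^3\varepsilon^2/q)^{\frac{d+2}{d+4}}\big\}.$$

For $\varepsilon=q=1$, this reads $T\le\max\{M,M^{(2d+2)/(d+4)}\}$. At constant $\varepsilon$, ruling out collusion therefore lengthens the free regime polynomially exactly when $d>2$.

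## 4 Discussions and Conclusions

Under client-level privacy, the near-optimality dimension no longer determines the regret exponent. It determines how far an algorithm may zoom, and the ambient dimension governs all further progress.

The bounds leave a polylogarithmic gap and assume $\varepsilon\ge M^{-1/2}$. The algorithm needs $d$, $C$ and a trusted server. Its privacy proof uses rewards indexed by arm and pull count, whereas the lower bound also applies to rewards indexed by round. Removing these restrictions, and finding what smoothness of the local objectives would gain, remain open.

# Appendix

## A Additional Related Works

**Private bandits.** Dubey and Pentland (2020) and Zhou and Chowdhury (2023) protect single records in federated linear bandits. Huang et al. (2023) protect whole clients that share one linear parameter. Joint privacy is due to Kearns et al. (2014), and arXiv:2612.44592 studies its price for finitely many arms. We know of no earlier minimax rate for client-private 𝒳-armed bandits.

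**𝒳-armed bandits.** Our assumptions follow Bubeck et al. (2011), and node elimination follows Li et al. The closest argument to ours is that of Lyu and Huang (2026). They obtain the exponent $\frac{D+2}{D+3}$ for the full Lipschitz class under memory and batch constraints. They use coarse elimination followed by a fine sweep, and show that visit counts reveal the good regions. We use both of these two-scale ideas. Our lower bound additionally separates $d$ from $D$, and applies to an observer who sees only a few clients.

**Privacy tools.** Lemma B.1 combines the exponential mechanism (McSherry and Talwar, 2007) with secret coordinate sampling (Chen et al., 2023). Lemma B.2 extends the principle behind sparse vector and target charging (Dwork and Roth, 2014; Cohen and Lyu, 2023). Those methods charge for every positive test, while ours charges only for revealed branches. The final step of the lower bound is a fingerprinting argument (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015; Steinke and Ullman, 2017).

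## B Notations and Useful Lemmas

### B.1 Notations

Theorem 3.1 is trivial when $\lambda\Psi>1/2$, so assume otherwise. Since $2^b\le\sqrt n$, we have $a\le b\le L$, and there are $n^{O(1)}$ cells of depth at most $b$. An event is *negligible* if its probability is at most $n^{O(1)}e^{-L}$. In the lemmas and the privacy proof, implicit constants do not depend on $c_0$.

For $h\le b$, the inequality $\Psi\ge1/(M\varepsilon)$ and the definition of $p_h$ give

$$\frac{L2^h}M\le\frac{L\varepsilon}\lambda,\qquad \frac{L2^h}{Mp_h}\le1.\tag{3}$$

We use three standard tail bounds for a sum $X$ of independent indicators with mean $\mu$, where $L\ge6$. Each of these events has probability at most $e^{-L}$:

- $X\ge2\mu+L$;
- $X<L$, provided $\mu\ge4L$;
- $X\ge L$, provided $\mu\le1$.

We also use basic composition, under which privacy parameters add, and advanced composition (Dwork and Roth, 2014, Theorem 3.20). The latter says that if two sequences of length $J$ have $\approx_{\eta,0}$ conditional laws at every step, with $\eta\le1$, then they are $\approx_{\eta\sqrt{2JL}+2J\eta^2,\,e^{-L}}$.

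### B.2 Supporting Lemmas

**Lemma B.1 (Secret teams).** *Let $c_z>0$ be finitely many fixed weights and let $0\le\eta\le1$. Let $I_z$ be possibly dependent indicators with $\mathbb EI_z\le p$. Select $z$ with probability proportional to $c_ze^{\eta I_zy_z}$. The selections for any two vectors $y$ with entries in $[0,1]$ are $\approx_{4p\eta,0}$.*

**Proof.** Normalize so that $\sum_z c_z=1$. We have $1\le e^{\eta I_zy_z}$ and $\mathbb Ee^{\eta I_zy_z}\le1+2p\eta$. The normalizing sum is at least $1$, so $\mathbb P(z)\le c_z(1+2p\eta)$. The numerator is at least $c_z$, so Jensen's inequality gives $\mathbb P(z)\ge c_z/(1+2p\eta)$. ∎

Fix the coins of all clients except the protected one. By (3), the lemma applies to a test or a selection at depth $h$, and gives privacy parameter $4L2^h/M$.

**Lemma B.2 (Watching a hidden tree).** *Consider a tree of height at most $a$, where $a\ge1$, with at most $k$ children per node. Let $(B_v)$ and $(B'_v)$ each be a family of independent bits on the non-root nodes. Suppose that $B_v\approx_{\varepsilon_0,0}B'_v$ and that both have means at most $1-e^{-L}$.*

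*Call a node alive if all bits on its path from the root equal $1$. Fix a set $\mathcal K$ of watched nodes. Let $Z$ be the set of alive watched nodes if there are at most $\kappa$ of them, and let $Z=\bot$ otherwise. Define $Z'$ likewise. If*

$$\chi:=4(k+2)aL\varepsilon_0\sqrt{1+a\kappa}\le1,$$

*then $Z\approx_{4\chi\sqrt L,\,e^{-L}}Z'$.*

**Proof.** For a non-root node $v$, set $O_v=1$ if $B_v=1$ and either $v\in\mathcal K$ or some child $c$ has $O_c=1$. Otherwise set $O_v=0$. Write $\pi_v=\mathbb EB_v$ and $\alpha_v=\mathbb EO_v$. Then

$$\alpha_v=\pi_v(1-y_v),\qquad y_v=\mathbf 1\{v\notin\mathcal K\}\prod_c(1-\alpha_c).$$

Primes refer to $B'$. Put $\beta=e^{\varepsilon_0}$. If the subtree of $v$ has at most $l$ levels, we claim that

$$\alpha'_v\ge\beta^{-l}\alpha_v,\qquad1-\alpha'_v\ge(1-\alpha_v)^{\beta^{2l}}.\tag{4}$$

We argue by induction on $l$, with empty products at the leaves.

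For $0\le t\le1$,

$$1-\prod_c(1-t\alpha_c)\ge t\Big(1-\prod_c(1-\alpha_c)\Big).$$

Indeed, retain each of a family of independent events with probability $t$. If any occurs, the first that occurs is retained with probability $t$. Taking $t=\beta^{-(l-1)}$ and using $\pi'_v\ge\pi_v/\beta$ proves the first part of (4).

For the second part, let $\gamma=\beta^{2(l-1)}\ge1$ and $s=\pi'_v(1-y_v)$. Induction gives $y'_v\ge y_v^\gamma$. By Jensen's inequality,

$$1-\alpha'_v\ge1-\pi'_v+\pi'_vy_v^\gamma\ge(1-s)^\gamma .$$

Also $s\le\beta\alpha_v$, and $1-s=1-\pi'_v+\pi'_vy_v\ge(1-\alpha_v)/\beta$. Bernoulli's inequality now gives

$$\frac1{1-s}\le1+\frac{\beta^2\alpha_v}{1-\alpha_v}\le(1-\alpha_v)^{-\beta^2}.$$

This proves (4).

We have $1-\alpha_v\ge e^{-L}$ and $\beta^{2a}-1\le4a\varepsilon_0$. By (4) and symmetry, each of $\pi_v$, $\alpha_v$ and $1-\alpha_v$ is within a factor $e^{4aL\varepsilon_0}$ of its primed version.

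Now explore the tree from the root in a fixed order. Processing a node reveals $O_c$ for all its children, and the children with $O_c=1$ are processed later. When a non-root node $v$ is processed, the past says nothing about its subtree except that $O_v=1$. A pattern compatible with $O_v=1$ therefore has conditional probability

$$\frac{\pi_v}{\alpha_v}\prod_{c:O_c=1}\alpha_c\prod_{c:O_c=0}(1-\alpha_c).$$

At the root the first factor is absent. Each step is thus $\approx_{4(k+2)aL\varepsilon_0,0}$.

The processed nodes are the root, the alive watched nodes and their ancestors. Hence the first $1+a\kappa$ steps determine $Z$, since an exploration unfinished by then implies $Z=\bot$. Advanced composition completes the proof. ∎

**Lemma B.3 (Load).** *Fix any dataset and any coalition $Q$ of size at most $q$. Outside a negligible event there is no overflow, and in each epoch the following objects number fewer than an integer $\kappa=O(L^3(M\varepsilon\bar r)^2)$ in total:*

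- *the flagged candidates;*
- *the measured candidates whose team meets $Q$;*
- *the regions joined by a member of $Q$.*

**Proof.** Apply the tail bounds at each stage, conditionally on the past.

A stage that passes the flag check has at most $4LN_h$ candidates. Each client therefore receives at most $8LN_hp_h+L$ of them. Since $N_{a_j}\tilde p_j\ge1$, each client joins at most $9LN_{a_j}\tilde p_j$ regions. It then receives at most $18LN_{a_j}k^{j-a_j}p_j+L$ sweep cells. So there is no overflow.

Every stage that is reached has at most $4kLN_h$ candidates, hence $O(L)$ flags. A team meets $Q$ with probability at most $\min\{1,qp_h\}$. A region is joined by a member of $Q$ with probability at most $\min\{1,q\tilde p_j\}$. Summing over at most $L$ stages and the sweep bounds the total by

$$O\big(L^2(1+\min\{2^{da},\ q+q2^{da}p_b\})\big).$$

We have $2^a\le1/\bar r$, $\ p_b\le3L/(M\Psi^2)$ and $M\varepsilon\bar r\ge1$. Moreover, $\bar r\ge r(\Psi)$ gives

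$$\bar r^{-d}\le(M\varepsilon\bar r)^2\max\{1,M\Psi^2/q\}.$$

If $M\Psi^2\le q$, then $2^{da}\le(M\varepsilon\bar r)^2$. Otherwise $q2^{da}p_b\le3L(M\varepsilon\bar r)^2$, and $q\le M\bar r^2\le(M\varepsilon\bar r)^2$ because $M\varepsilon^2\ge1$. ∎

**Lemma B.4 (Accuracy).** *On an admissible instance, outside a negligible event, the algorithm does not halt early. Every point in a survivor of depth $h$ has gap at most $90\cdot2^{-h}$, and*

$$\Delta(\hat x_j)\le8\cdot2^{-j},\qquad|\tau_j-f^*|\le10\cdot2^{-j}.$$

**Proof.** Outside a negligible event, Lemma B.3 and the following statements hold.

- Every measurement at depth $h$ is within $2^{-h}$ of $f$ at its point. If $p_h=1$, apply Hoeffding's inequality to at least $S_h$ rewards. Otherwise apply Bernstein's inequality to a sum of variance at most $S_h$.
- Candidates with $\hat\mu\ge\tau_{j-1}-22\cdot2^{-h}$ survive, and those with $\hat\mu\le\tau_{j-1}-24\cdot2^{-h}$ do not.
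- The selected cell has an estimate within $2^{-j}$ of the largest one.
- $|\tau_j-f(\hat x_j)|\le2\cdot2^{-j}$.

The displayed bounds of the lemma hold for $j=0$. Assume them for $j-1$, so that $|\tau_{j-1}-f^*|\le20\cdot2^{-h}$ for $h\le j$.

By Assumption 1, the cell containing a fixed maximizer has $\hat\mu\ge f^*-2\cdot2^{-h}$, so it survives. The designated point of any survivor has gap at most $45\cdot2^{-h}$. Assumption 1 then bounds all gaps in that cell by $90\cdot2^{-h}$.

Candidates of depth $h$ consequently lie in $\{\Delta\le2^{8-h}\}$. There are at most $N_h$ of them, by Assumption 2 at depth $h-8$, or trivially if $h<8$. The flag check therefore fails with negligible probability.

The measured point of the selected cell has gap at most $4\cdot2^{-j}$. Assumption 1 gives $\Delta(\hat x_j)\le8\cdot2^{-j}$, and the bound on $\tau_j$ follows. ∎

## C Main Proofs

### C.1 Proof of Privacy (Theorem 3.1)

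Fix $i$, $Q$ and two datasets as in Definition 1. By Lemma B.3, we may analyze the process that ignores overflow, at negligible additive cost. Truncation at round $T$ is post-processing.

Fix an epoch $j$ and the previous values of $\hat x$ and $\tau$. Draw all coins of the epoch in advance, including those of cells that are never reached. Designated points are distinct, so every potential report $y_m$ is a fixed number determined by the data. Implement the selection by adding independent standard Gumbel noise to each $L2^j\hat\mu$ and taking the largest score inside the regions. Group the randomness as follows.

- $\Gamma$ consists of all flags and all coins concerning members of $Q$. Its law does not depend on the data.
- $B$ consists of the survival bits of all cells of depths $1,\dots,a_j$.
- $W$ consists of the noisy sweep scores of all cells of depth $j$.

Given $\Gamma$, the bits are independent of each other and of $W$. Write $B',W'$ for their versions under the second dataset.

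Let $V(\Gamma,B,W)$ record the halting point, if any, the tasks assigned to $Q$, and the selected cell. It determines the arms of $Q$ in this epoch. We change $B$ first and $W$ second.

**Changing the bits.** There is nothing to prove if $a=0$. Otherwise condition on $\Gamma$ and $W$, and rank the cells of depth $a_j$ by their best sweep score. The *type* of an outcome is one of the following:

- the stage at which the flag check fails;
- the rank of the first surviving region;
- the statement that no region survives.

There are $n^{O(1)}$ types. For each type $t$ we define a watched set $\mathcal K_t$.

For a failed check at stage $h$, watch the parents of flagged cells of depth at most $h$. Also watch the parents of cells of depth less than $h$ whose elimination team meets $Q$.

For the other types, watch these parents at all depths up to $a_j$, and the depth-$a_j$ cells joined by a member of $Q$. Also watch the ranked cells up to the given rank, or all of them if no region survives.

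The alive nodes of $\mathcal K_t$ determine whether the type is $t$ and, if it is, determine $V$. Outside the negligible event of Lemma B.3, the watched set of the realized type has at most $\kappa$ alive nodes.

By Lemma B.1, we may apply Lemma B.2 with

$$\varepsilon_0=\frac{4L2^a}M\le\frac{4L}{\lambda M\bar r},\qquad\chi=O\big(L^2\varepsilon_0\sqrt{L\kappa}\big)=O(L^5\varepsilon/\lambda).$$

For a set $E$ of outcomes, apply that lemma to the event that $V\in E$, the type is $t$, and at most $\kappa$ nodes of $\mathcal K_t$ are alive. Summing over $t$ and averaging over $\Gamma,W$ gives

$$\mathbb P\big(V(\Gamma,B,W)\in E\big)\le e^{O(L^{5.5}\varepsilon/\lambda)}\,\mathbb P\big(V(\Gamma,B',W)\in E\big)+n^{O(1)}e^{-L}.$$

**Changing the scores.** Given $\Gamma$ and $B'$, only the selected cell depends on $W$. By Lemma B.1 and (3), replacing $W$ by $W'$ costs a factor of at most $e^{4L\varepsilon/\lambda}$.

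Releasing $\tau_j$ costs a further $L2^j/M\le L\varepsilon/\lambda$ in the privacy parameter, by the Laplace mechanism. Later epochs use fresh coins and fresh points, and depend on this epoch only through $V$ and $\tau_j$.

Basic composition over at most $L$ epochs gives parameters $\big(O(L^{6.5}\varepsilon/\lambda),\,n^{O(1)}e^{-L}\big)$. These are at most $(\varepsilon,\delta)$ when $c_0$ is large. ∎

### C.2 Proof of the Regret Upper Bound (Theorem 3.1)

Negligible events contribute $O(1)$, so work on the event of Lemma B.4. We use $p_hu_h\le2S_h/M$ and $u_h\le1+S_h/M$.

Stage $h$ lasts $O(L+L^22^{(d+2)h}/M)$ rounds. All its pulls, including spare ones, have gap $O(2^{-h})$. The sweep and benchmark last $O(L+L^22^{da_j}k^{j-a_j}4^j/M)$ rounds, with gaps $O(2^{-a_j})$. Epoch $j$ therefore has regret

$$O\big(LM+L^2\,2^{-(D-d+1)a_j}\,2^{(D+2)j}\big).$$

If $j\le a$, the product of the two powers of $2$ is $2^{(d+1)j}\le\Psi^{-(d+1)}\le n\Psi$. If $j>a$, it is at most

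$$(2\lambda\bar r)^{D-d+1}(\lambda\Psi)^{-(D+2)}=O(n\Psi).$$

The last step uses $\bar r^{D-d+1}\le n\Psi^{D+3}$, which follows from $\Psi\ge w_q$, equation (2) and $\Psi\ge n^{-1/(d+2)}$.

Since $M\le n\Psi$, all epochs together cost $O(L^3n\Psi)$. Playing $\hat x_b$ afterwards costs $O(n2^{-b})=O(\lambda n\Psi)$. There are $b=O(\log n)$ epochs, each with $O(b)$ communication rounds. ∎

### C.3 Proof of the Regret Lower Bound (Theorem 3.2)

For each $h\ge1$, choose $K_h=\max\{2,2^{\lfloor dh\rfloor}\}$ cells of depth $h$, each inside a cell chosen at the previous depth. This is possible because $d\le D$.

**An admissibility criterion.** Let $z_1,\dots,z_K$ be points, one in each chosen cell of some depth. Suppose that $f$ is $1$-Lipschitz and

$$\Delta(x)\ge\min_i\|x-z_i\|/128\quad\text{for all }x.\tag{5}$$

Then $f$ is admissible. Indeed, the points occupy at most $2\cdot2^{dh}$ cells of depth $h$, and $\{\Delta\le2^{-h}\}$ lies within distance $128\cdot2^{-h}$ of them.

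**The first three terms of $\Psi$.** Take the centers $z_i$ of the chosen cells of side $w=2^{-h}$. Give all clients the function $\frac12-\frac14\min_i\|x-z_i\|$. For $m_1$ of them, add the bump $\frac14(w/2-\|x-z_J\|)_+$. Criterion (5) holds, and pulls outside cell $J$ have gap at least $m_1w/(8M)$.

*The term $M$.* Take $h=1$ and $m_1=M$. The first round does not depend on $J$, so it costs $\Omega(M)$ for some $J$.

*The centralized term.* Take $m_1=M$, Bernoulli rewards, and the least $h\ge1$ with $nw^2\le K_h$. Without the bump, some cell $J$ receives at most $n/K_h\le n/2$ pulls in expectation. Adding its bump gives KL divergence at most $nw^2/(12K_h)\le1/12$. By Pinsker's inequality, the cell then receives at most $3n/4$ pulls in expectation. The regret is $\Omega(nw)=\Omega(n^{(d+1)/(d+2)})$.

*The term $T/\varepsilon$.* Take $h=1$, noiseless rewards and $m_1=\lfloor1/\varepsilon\rfloor\le M/2$. Let $E$ be the event that a given pull of a client without the bump lies in cell $1$. Group privacy and $\delta\le M^{-2}$ give $\mathbb P_{J=1}(E)\le e\,\mathbb P_{J=2}(E)+1/2$. Hence $\mathbb P_{J=1}(E^c)+\mathbb P_{J=2}(E)\ge1/(2e)$. Summing over such pulls gives regret $\Omega(Tm_1)=\Omega(T/\varepsilon)$ for one of the two instances.

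**The term $w_q$.** Put $\ell=2^{13}(D+3)\log n$. By the preceding bounds, we may assume

$$w_q\ge64\ell\big(n^{-1/(d+2)}+1/(M\varepsilon)\big).$$

Let $r=r(w_q)$. Equation (2) gives $w_q\le r\le1$. Choose powers of two

$$R\in\Big(\frac r{2\ell},\frac r\ell\Big],\qquad w\in\Big(\frac{w_q}{16\ell},\frac{w_q}{8\ell}\Big].$$

Then $w\le R/4$, $\ w^{-2}\le n/16$, $\ MR\ge2$ and $M\ge64\ell$.

Let $P_1,\dots,P_K$ be the chosen cells of side $R$, so that $K\ge R^{-d}/2$. The central cube of side $R/2$ in each $P_i$ consists of $G=(R/(2w))^D$ cells of side $w$. Call their centers *sites*. By (2) and the choice of $R$ and $w$,

$$nw^3\le KRG.\tag{6}$$

Finally, set $u=\lceil\max\{16,\ell/(Mw^2)\}\rceil$, $\ A=u^{-1/2}$ and $s=1/(uw^2)$. These satisfy

$$1\le\tfrac12\min\{1/(16w^2),\,M/\ell\}\le s\le M/\ell.\tag{7}$$

**The random instance.** One group of clients will determine where the peaks are. A second group will determine which peak is highest. Define

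$$f_0=\tfrac12-\tfrac18\operatorname{dist}\Big(\cdot,\bigcup_iP_i\Big),\quad\phi_z=\Big(1-\frac{4\|\cdot-z\|}R\Big)_+,\quad\psi_z=\Big(1-\frac{2\|\cdot-z\|}w\Big)_+ .$$

Draw independent uniform sites $z_i\in P_i$. Set $\omega_1=1$. Independently for $i\ge2$, let $\omega_i$ be $0$, $1$, or a draw from the density $1/(\pi\sqrt{\omega(1-\omega)})$, each with probability $1/3$.

- The first $m_0=\lfloor MR/2\rfloor$ clients are *guides*. They have noiseless rewards and $f_m=f_0+\frac18\sum_i\xi_{mi}\phi_{z_i}$. Given $\omega$, the $\xi_{mi}$ are independent Bernoulli$(\omega_i)$ variables.
- The other $M_1\ge M/2$ clients are *seekers*. They have Bernoulli rewards and $f_m=f_0+A\sum_z\sigma_{mz}\psi_z$, summed over all sites. The $\sigma_{mz}$ are independent uniform signs.

Call this law $\mathbb P$. For $i\ge2$, obtain $\mathbb P_i$ by setting $\omega_i=1$ and giving the signs at $z_i$ mean $\eta=w/(8A)=1/(8\sqrt s)$.

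The coefficient of $\psi_z$ in $f$ is $\frac AM\sum_m\sigma_{mz}$. Call an instance *typical* if every such coefficient is within $w/64$ of its mean given the $z_i$. By Hoeffding's inequality and (7), this fails with probability at most $2n^{-3}$ under each law.

Consider a typical instance. Let $\bar\xi_i$ be the average of $\xi_{mi}$ over the guides. The coefficient of $\phi_{z_i}$ in $f$ is $H\bar\xi_i$, where $H=m_0/(8M)\in[R/32,R/16]$. The fluctuations of the signs contribute a $\frac1{32}$-Lipschitz function bounded by $w/64$. Under $\mathbb P_i$, their mean adds a bump at $z_i$ of height between $w/16$ and $w/8$. Thus $f$ is $1$-Lipschitz.

If $\|x-z_i\|\le R/4$ and $\bar\xi_i\ge1/2$, then $f(z_i)-f(x)\ge\|x-z_i\|/32$. If there is no such $i$, comparison with $z_1$ gives

$$\Delta(x)\ge\tfrac18\operatorname{dist}\Big(x,\bigcup_iP_i\Big)+R/128 .$$

So (5) holds, and typical instances are admissible. They also have two properties that we use below.

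- If $\omega_i=0$, all points of $P_i$ have gap at least $R/128$.
- Under $\mathbb P_i$, all points outside the side-$w$ cell of $z_i$ have gap at least $w/32$.

Suppose, for a contradiction, that the algorithm has expected regret at most $\gamma nw$ on every admissible instance, where $\gamma=2^{-16}$.

**Step 1: many seekers visit each full-height peak.** Let $N_{mi}$ count the pulls of seeker $m$ in the side-$w$ cell of $z_i$, and let $U_i=\sum_m\min\{N_{mi},u\}$.

If $U_i\le w^{-2}$, then at most $s$ seekers reach $u$ pulls there. The seekers therefore make at most $sT+w^{-2}\le n/4$ pulls in that cell, and at least $n/4$ outside it. On a typical instance under $\mathbb P_i$, this costs at least $nw/128$. Hence

$$\mathbb P_i(U_i\le w^{-2})\le128\gamma+2n^{-3}\le1/4.$$

Compare $\mathbb P_i$ with $\mathbb P(\cdot\mid\omega_i=1)$. Fix the algorithm's coins and all instance parameters except the signs at $z_i$. Reveal the rewards in order of round and client. Also reveal $\sigma_{mz_i}$ just after the $u$-th pull of seeker $m$ in the cell. Stop before any pull that would make $U_i$ exceed $w^{-2}$.

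Under the two laws, the posterior log-odds of an unrevealed sign differ by $\Lambda=\log\frac{1+\eta}{1-\eta}\le2.1\eta$. The predictive reward probabilities lie in $[1/4,3/4]$ and differ by at most $A\Lambda/2$. Each pull counted in $U_i$ thus adds at most $\frac{16}3(A\Lambda/2)^2\le0.1w^2$ to the KL divergence. Each of the at most $s$ revealed signs adds at most $\Lambda^2/8\le0.01/s$. Other observations add nothing.

The total is below $1/8$, so Pinsker's inequality gives

$$\mathbb P(U_i>w^{-2}\mid\omega_i=1)\ge1/2.\tag{8}$$

**Step 2: a coalition notices these visits.** From now on, work under $\mathbb P$, with sums over $i\ge2$. Let $q'=\min\{q,\lfloor M_1/s\rfloor\}$ and $\beta=q's/M_1\le1$. By (7) and $w\le w_q$,

$$\beta\ge\frac1M,\qquad\beta\ge\frac1{4\ell}\min\Big\{1,\frac q{Mw_q^2}\Big\}=\frac{(M\varepsilon)^2r^{d+2}}{4\ell}.\tag{9}$$

Draw $q'$ independent pairs $(m,t)$, each consisting of a uniform seeker and a uniform $t\in\{1,\dots,u\}$. Set $g_i=1$ if $N_{mi}\ge t$ for some drawn pair, and $g_i=0$ otherwise. Given the pairs and the sites, the vector $g$ is a function of the arms of at most $q$ seekers.

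Given the instance and the run, $g_i=1$ with probability $1-(1-U_i/(uM_1))^{q'}$. This is at most $\beta w^2U_i$. It is at least $\beta/2$ when $U_i>w^{-2}$.

Define the polynomial $F(t)=\sum_i\mathbb E[g_i\mid\omega_i=t]$. By (8),

$$F(1)\ge(K-1)\beta/4\ge\beta K/8.$$

When $\omega_i=0$, the run is independent of $z_i$. Thus $\mathbb E[U_i\mid\omega_i=0]$ is at most $1/G$ times the conditional expected number of pulls in $P_i$. The regret bound limits the expected total number of pulls in cells $P_i$ with $\omega_i=0$ to

$$128\gamma nw/R+2n^{-2}\le256\gamma nw/R.$$

Since $\mathbb P(\omega_i=0)=1/3$, inequality (6) gives

$$F(0)\le768\gamma\beta\,\frac{nw^3}{RG}\le\beta K/64.$$

**Step 3: privacy forbids this.** Let $\bar F=F(t^*)$ be the maximum of $F$ on $[0,1]$. For each guide $m$, define

$$\zeta_{mi}=\mathbf 1\{0<\omega_i<t^*\}\frac{\xi_{mi}-\omega_i}{\sqrt{\omega_i(1-\omega_i)}},\qquad X_m=\sum_ig_i\zeta_{mi}.$$

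Differentiating the Bernoulli likelihood gives

$$F'(t)=\sum_i\mathbb E\Big[g_i\sum_{m\le m_0}\frac{\xi_{mi}-t}{t(1-t)}\,\Big|\,\omega_i=t\Big].$$

Integrating over $(0,t^*)$ and using the density of $\omega_i$, we get

$$\bar F-F(0)=3\pi\sum_{m\le m_0}\mathbb EX_m.\tag{10}$$

Let $g'$ come from a run in which the row $(\xi_{mi})_i$ is resampled given $\omega$. Put $X'_m=\sum_ig'_i\zeta_{mi}$, keeping the original $\zeta_{mi}$. Given $\omega$ and $g'$, the $\zeta_{mi}$ are independent, centered and of variance at most $1$. Since $g'$ has the law of $g$,

$$\mathbb EX'_m=0,\qquad\mathbb E(X'_m)^2\le\sum_i\mathbb Eg_i\le\bar F.$$

Condition on the instance parameters, both rows, the seekers' data and the drawn pairs. The two runs now have datasets differing in one guide, so $g\approx_{\varepsilon,\delta}g'$. Both $|X_m|$ and $|X'_m|$ are at most $\sum_i|\zeta_{mi}|$, whose mean is at most $K$. Integrating tail probabilities gives

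$$\mathbb EX_m^+\le e^\varepsilon\,\mathbb E(X'_m)^++\delta K,\qquad\mathbb EX_m^-\ge e^{-\varepsilon}\,\mathbb E(X'_m)^--\delta K.$$

Therefore $\mathbb EX_m\le2\varepsilon\sqrt{\bar F}+2\delta K$. By (10),

$$\bar F\le F(0)+20m_0\big(\varepsilon\sqrt{\bar F}+\delta K\big),$$

and hence

$$\bar F\le2F(0)+400m_0^2\varepsilon^2+40m_0\delta K.$$

The last term is at most $20RK/M\le\beta K/32$, by (9) and $R\le1/\ell$. Combining this with Step 2 and $m_0\le MR/2$ gives

$$\beta K\le1600(M\varepsilon R)^2 .$$

On the other hand, (9), $K\ge R^{-d}/2$ and $r/R\ge\ell$ give

$$\beta K\ge\frac\ell8(M\varepsilon R)^2>1600(M\varepsilon R)^2 .$$

This is a contradiction. Some admissible instance therefore has expected regret greater than $\gamma nw=\Omega(nw_q/\log n)$. Together with the first three terms, this proves Theorem 3.2. ∎
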